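# A SHORT PROOF OF THE GUMBEL LIMIT FOR SIMULTANEOUS CONFIDENCE BANDS IN SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Li, Peng, Dong, and Tong (2014) that the maximal deviation of the local linear estimator of a single-index link function is asymptotically Gumbel. As in that theorem, the index estimator is $\sqrt n$-consistent, the errors are independent of the covariates and have four moments, and the covariates have more than two moments. The link is smooth, the index density is positive and Lipschitz on the interval considered, the kernel is compactly supported and absolutely continuous on its support, and the bandwidth undersmooths. The proof handles the estimated index by counting half-spaces, and then uses Skorokhod's embedding and integration by parts. It needs no multivariate strong approximation and no earlier result on kernel estimators. One misprinted centering constant is corrected.

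*Key words and phrases:* Gumbel distribution, local linear smoother, maximal deviation, simultaneous confidence band, single-index model, Skorokhod embedding.

## 1. Introduction

A single-index model lets a response depend on many covariates through one linear combination and one unknown curve,

$$Y=\eta(\boldsymbol\beta_0^\top\boldsymbol X)+\varepsilon. \tag{1.1}$$

Here $\boldsymbol X\in\mathbb R^p$, $\boldsymbol\beta_0$ is an unknown unit vector, and $\varepsilon$ is a centered error independent of $\boldsymbol X$. A simultaneous confidence band (SCB) for $\eta$ can be built from the limit law of the largest estimation error over an interval. Li et al. (2014, Theorem 2) found this law for the undersmoothed local linear estimator computed with a $\sqrt n$-consistent estimate of $\boldsymbol\beta_0$. Our purpose is to prove their theorem more simply.

Limit laws of this kind go back to Bickel and Rosenblatt (1973). Johnston (1982) and Härdle (1989) treated regression on an observed random covariate, and Fan and Zhang (2000) treated varying-coefficient models. The standard argument applies the strong approximation of Tusnády (1977) to a bivariate empirical process, and then passes through a chain of Gaussian processes. Liu and Wu (2010) gave a different and longer argument that covers time series. Kim and Choi (2026) treated additive models by conditioning on the covariates.

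An estimated index adds a second difficulty, because it sits inside the kernel and depends on the errors. Li et al. (2014) started from uniform expansions of the local moments and from rates for the smoother that are uniform over a $\sqrt n$-neighborhood of $\boldsymbol\beta_0$. Gu and Yang (2015) showed that a kernel estimator with an estimated index is uniformly close to the one with the true index, and deduced an SCB. Cai, Jin, and Wang (2020) took this approach to longitudinal data. Such a comparison of smoothers leaves the known-index theorem still to be supplied.

We settle both difficulties before any kernel appears. Consider the sum of the errors over the observations whose estimated index is at most $t$. Replacing the estimated index by the true one moves few observations across $t$. These form sets cut out by two half-spaces, and there are only polynomially many such sets, so a union bound controls their contribution. With the true index, the sum is a random walk, which Skorokhod's embedding turns into Brownian motion. A single integration-by-parts inequality then transfers the approximation to the smoother. The only results on extremes that we quote are two classical tail estimates for Gaussian processes on a fixed compact set.

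The ingredients are not new. Bhattacharya (1974) embedded sums ordered by a covariate in Brownian motion. Nadaraya (1965) used integration by parts to reduce kernel estimators to step functions, and Eubank and Speckman (1993) used partial sums to obtain bands under a fixed design. Stute and Zhu (2005) studied cumulative residuals along an estimated index. The blocking in Lemma 3 is the argument of Watson (1954). Our contribution is the way these are combined, and in particular Lemma 2.

Section 2 defines the estimator and states the theorem, together with its versions for the derivative and for the studentized estimator. Section 3 has some closing comments. Complete proofs are in the Appendix.

## 2. Estimation Procedure

### 2.1. Estimation of the link function

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, follow (1.1), and let $\hat{\boldsymbol\beta}$ be an estimator of $\boldsymbol\beta_0$ computed from these data. Put $U_i=\boldsymbol\beta_0^\top\boldsymbol X_i$ and $\hat U_i=\hat{\boldsymbol\beta}^\top\boldsymbol X_i$. Fix an interval $I=[b_1,b_2]$, a kernel $K$, and a nonrandom bandwidth $h=h_n$. For $u\in I$, write $z_i=(\hat U_i-u)/h$ and $\mathbf z_i=(1,z_i)^\top$. The local linear estimator (Fan and Gijbels (1996)) is

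$$\begin{pmatrix}\hat\eta(u)\\ h\hat\eta'(u)\end{pmatrix}=\boldsymbol S(u)^{-1}\frac1{nh}\sum_{i=1}^nK(z_i)\mathbf z_iY_i,\qquad \boldsymbol S(u)=\frac1{nh}\sum_{i=1}^nK(z_i)\mathbf z_i\mathbf z_i^\top. \tag{2.1}$$

### 2.2. Asymptotic properties

Set $\mu_2=\int z^2K(z)dz$, $\nu_l=\int z^lK^2(z)dz$, $T=(b_2-b_1)/h$, and $B=(2\log T)^{1/2}$. We work under these conditions.

**C1.** The pairs $(\boldsymbol X_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i$ independent of $\boldsymbol X_i$. Also $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$, $E\varepsilon^4<\infty$, and $E\|\boldsymbol X\|^q<\infty$ for some $q>2$.

**C2.** The function $\eta$ has a bounded second derivative on a neighborhood of $I$.

**C3.** The index $U_i$ has a density $f$ that is bounded on a neighborhood of $I$, and is positive and Lipschitz on $I$.

**C4.** The kernel $K$ is a symmetric density that vanishes outside $[-c_0,c_0]$ and is absolutely continuous on $[-c_0,c_0]$. If $K(c_0)=0$, then $\int (K')^2<\infty$.

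**C5.** $nh^3/\log n\to\infty$ and $nh^5\log n\to0$.

**C6.** $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2})$.

C1–C5 are the conditions of Li et al. (2014), with less smoothness required of $\eta$ and $f$. Positivity of $f$ on $I$ is implicit there, since their limiting variance is $\nu_0\sigma^2/f(u)$. We do not need their additional restriction $h=O(n^{-\rho})$. The interval $I$ may be the whole support of the index; for C2, one then extends $\eta$ by its Taylor polynomials at the endpoints.

C6 is the premise of their theorem, as they note directly after stating it. For the profile least squares estimator they take this rate from Liang et al. (2010), Wang et al. (2010), and Cui, Härdle, and Zhu (2011), and we do not reprove it. It cannot follow from the other conditions, which allow a constant link and hence an unidentified $\boldsymbol\beta_0$.

**Theorem 1.** *Assume* C1–C6, *and let $b(u)=h^2\mu_2\eta''(u)/2$. For every real $x$,*

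$$P\Big\{B\Big(\sup_{u\in I}\Big(\frac{nhf(u)}{\sigma^2\nu_0}\Big)^{1/2}\big|\hat\eta(u)-\eta(u)-b(u)\big|-d_{n0}\Big)<x\Big\}\to\exp(-2e^{-x}),$$

*where*

$$d_{n0}=\begin{cases}B+B^{-1}\Big\{\log\dfrac{K^2(c_0)}{\nu_0\pi^{1/2}}+\dfrac12\log\log T\Big\}, & K(c_0)\ne0,\\[3mm] B+B^{-1}\log\Big\{\dfrac1{2\pi}\Big(\dfrac1{\nu_0}\displaystyle\int (K')^2\Big)^{1/2}\Big\}, & K(c_0)=0.\end{cases} \tag{2.2}$$

This is Theorem 2 of Li et al. (2014), with one correction. Let $\Lambda=\int(K')^2/\nu_0$. In the second line of (2.2) they print $\Lambda/(4\pi)$ where we have $\Lambda^{1/2}/(2\pi)$. By Theorem 1, the printed centering gives the limit $\exp(-4\Lambda^{-1/2}e^{-x})$, so it is right only if $\Lambda=4$. For the Epanechnikov kernel, $\Lambda=5/2$. The constant in (2.2) agrees with that of Liu and Wu (2010, Theorem 2.1).

The same proof covers the derivative. Let $d_{n1}$ be (2.2) with $K(z)$ replaced by $zK(z)$ and $\nu_0$ by $\nu_2$.

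**Theorem 2.** *Assume* C1–C6. *For every real $x$,*

$$P\Big\{B\Big(\sup_{u\in I}\Big(\frac{nh^3f(u)\mu_2^2}{\sigma^2\nu_2}\Big)^{1/2}\big|\hat\eta'(u)-\eta'(u)\big|-d_{n1}\Big)<x\Big\}\to\exp(-2e^{-x}).$$

When $K(c_0)=0$, integration by parts gives $\int\{(zK)'\}^2=\int z^2(K')^2$, and this is Theorem 3 of Li et al. (2014).

### 2.3. SCBs for the link function

Let $\hat f(u)=(nh)^{-1}\sum_iK(z_i)$ and $\hat v(u)=\nu_0\hat\sigma^2/\{nh\hat f(u)\}$, where $\hat\sigma^2$ estimates $\sigma^2$. Let $\hat b(u)=h^2\mu_2\hat\eta''(u)/2$, where $\hat\eta''$ comes from a local cubic fit with kernel $K$ and a bandwidth $h_*\asymp n^{-1/7}$.

**Theorem 3.** *Assume* C1–C6 *and $\hat\sigma^2-\sigma^2=o_P(1/\log n)$. For every real $x$,*

$$P\Big\{B\Big(\sup_{u\in I}\frac{|\hat\eta(u)-\eta(u)-\hat b(u)|}{\hat v(u)^{1/2}}-d_{n0}\Big)<x\Big\}\to\exp(-2e^{-x}).$$

This corresponds to Theorem 4 of Li et al. (2014), who call for a $\sqrt n$-consistent $\hat\sigma^2$. Under the conditions of Theorem 3, an SCB with asymptotic coverage $1-\alpha$ is

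$$\hat\eta(u)-\hat b(u)\pm\big(d_{n0}+B^{-1}[\log2-\log\{-\log(1-\alpha)\}]\big)\hat v(u)^{1/2},\qquad u\in I.$$

## 3. Concluding Remarks

The proof never differentiates the smoother with respect to the index. For this reason, kernels with jumps at $\pm c_0$ and unbounded covariates need no separate treatment. The moment and bandwidth conditions meet in one inequality: the index error acts at the scale $n^{-q/(2q+2)}$, and this is of smaller order than $n^{-1/3}$ exactly when $q>2$. We use the independence of errors and covariates when we reorder the errors, so the proof as written does not cover heteroscedastic models.

## Appendix: Technical Details

Throughout, $C$ denotes a constant that may change from line to line, and $F$ is the distribution function of $U_i$. We fix a compact interval $J$, with $I$ in its interior, such that $f$ and $\eta''$ are bounded on a neighborhood of $J$.

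Besides Kolmogorov's maximal inequality and the $n^{-1/2}$ uniform rate of the empirical distribution function, we use the following classical facts.

**F1** (Devroye, Györfi, and Lugosi (1996, Chap. 13)). Closed half-spaces of $\mathbb R^p$ pick out at most $(n+1)^{p+1}$ subsets from any $n$ points.

**F2** (Bernstein's inequality). If $S$ is a sum of independent centered variables bounded by $M$, and $\operatorname{Var}S\le v$, then $P(|S|>y)\le2\exp\{-y^2/(2v+2My/3)\}$ for $y>0$.

**F3** (Skorokhod's embedding; Billingsley (1995, Sec. 37)). A random walk whose steps have mean $0$, variance $1$, and finite fourth moment has the law of $(V(\tau_k))_{k\ge0}$. Here $V$ is a standard Brownian motion, $\tau_0=0$, and the increments $\tau_k-\tau_{k-1}\ge0$ are i.i.d. with mean $1$ and finite variance.

**F4** (Lévy's modulus). Almost surely, $\sup\{|V(s)-V(t)|:s,t\in[0,2],\,|s-t|\le\delta\}=O(\{\delta\log(1/\delta)\}^{1/2})$ as $\delta\to0$.

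**F5** (Borell's inequality; Adler and Taylor (2007, Thm. 2.1.1)). If $M$ is the maximum of a continuous centered Gaussian field on a compact set, with variances at most $v$, then $EM<\infty$ and $P(M>EM+y)\le e^{-y^2/(2v)}$ for $y>0$.

**F6** (Pickands (1969); see also Dębicki, Hashorva, and Rolski (2026, Thm. 2.4)). Let $Z$ be a continuous centered stationary Gaussian process with covariance $r$. Suppose $r(t)<1$ for $t\neq0$, and $r(t)=1-\lambda|t|^\kappa+o(|t|^\kappa)$ as $t\to0$, with $\lambda>0$ and $\kappa\in\{1,2\}$. For fixed $L>0$, as $y\to\infty$,

$$P\Big(\max_{[0,L]}Z>y\Big)\sim Lm(y),\qquad m(y)=H_\kappa\lambda^{1/\kappa}y^{2/\kappa-1}\frac{e^{-y^2/2}}{\sqrt{2\pi}},$$

where $H_1=1$ and $H_2=\pi^{-1/2}$.

### A.1. Three lemmas

**Lemma 1.** *Assume* C1. *Let $\mathcal A$ consist of all sets $\{i:\boldsymbol X_i\in H\setminus H'\}$, where $H$ and $H'$ are closed half-spaces. With probability tending to one,*

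$$\Big|\sum_{i\in A}\varepsilon_i\Big|\le C\big(|A|^{1/2}+n^{1/4}\big)\log n\qquad\text{for all }A\in\mathcal A.$$

**Proof.** Put $\xi_i=\varepsilon_i1\{|\varepsilon_i|\le n^{1/4}\}$. The probability that $\xi_i\ne\varepsilon_i$ for some $i\le n$ is at most $E(\varepsilon^4;\varepsilon^4>n)\to0$. Also $n|E\xi_1|\le n^{1/4}E\varepsilon^4$. So it is enough to prove the bound for $\xi_i-E\xi_i$.

Condition on the covariates. By F1, $\mathcal A$ has at most $(n+1)^{2p+2}$ members. Apply F2 with $v=\sigma^2|A|$ and $M=2n^{1/4}$. For large $C$, each member violates the bound with probability at most $2n^{-2p-3}$. A union bound finishes the proof. $\square$

The next lemma is the heart of the argument. It involves neither the kernel nor the bandwidth. Define

$$N(t)=\sum_{i=1}^n1\{\hat U_i\le t\},\qquad R(t)=\sum_{i=1}^n\varepsilon_i1\{\hat U_i\le t\},\qquad a_n=n^{-q/(2q+2)}.$$

Note that $a_n\ge n^{-1/2}$. Put $\Delta_i=|\hat U_i-U_i|$. By C1 and C6,

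$$\sum_{i=1}^n\Delta_i^q\le\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|^q\sum_{i=1}^n\|\boldsymbol X_i\|^q=O_P(n^{1-q/2}). \tag{A.1}$$

**Lemma 2.** *Assume* C1, C3, *and* C6. *For each $n$, the sample can be constructed together with a standard Brownian motion $V$ so that, with $G(t)=V(F(t))$,*

$$\sup_J|N-nF|=O_P(na_n),\qquad \sup_J|R-\sigma\sqrt n\,G|=O_P(\sqrt{na_n}\,\log n).$$

**Proof.** Let $N_0$ and $R_0$ be defined as $N$ and $R$, with $U_i$ in place of $\hat U_i$. List the errors as $\varepsilon_{[1]},\dots,\varepsilon_{[n]}$ in increasing order of $U_i$. By C1, the reordered errors are still i.i.d. and independent of the covariates. By F3 and Brownian scaling, we may therefore take

$$\varepsilon_{[1]}+\dots+\varepsilon_{[k]}=\sigma\sqrt n\,V(\tau_k/n),\qquad k\le n,$$

with $V$ and the $\tau_k$ independent of the covariates. Then $R_0(t)=\sigma\sqrt n\,V(\tau_{N_0(t)}/n)$. Both $\max_{k\le n}|\tau_k-k|$ and $\sup|N_0-nF|$ are $O_P(\sqrt n)$. Hence $\tau_{N_0(t)}/n=F(t)+O_P(n^{-1/2})$ uniformly in $t$, and F4 gives

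$$\sup|R_0-\sigma\sqrt n\,G|=O_P(n^{1/4}\sqrt{\log n}).$$

Now change the index. The observations that cross $t$ form the sets

$$A_t=\{i:\hat U_i\le t<U_i\},\qquad A_t'=\{i:U_i\le t<\hat U_i\}.$$

Both belong to $\mathcal A$, whatever the value of $\hat{\boldsymbol\beta}$. Each of their elements satisfies $|U_i-t|\le a_n$ or $\Delta_i>a_n$. Therefore, uniformly in $t\in J$,

$$|A_t|+|A_t'|\le N_0(t+a_n)-N_0(t-2a_n)+a_n^{-q}\sum_i\Delta_i^q=O_P\big(na_n+\sqrt n+a_n^{-q}n^{1-q/2}\big).$$

This is $O_P(na_n)$, because $a_n^{q+1}=n^{-q/2}$. Finally,

$$N(t)-N_0(t)=|A_t|-|A_t'|,\qquad R(t)-R_0(t)=\sum_{i\in A_t}\varepsilon_i-\sum_{i\in A_t'}\varepsilon_i.$$

The first identity gives the first claim. The second identity and Lemma 1 give the second claim, since $n^{1/4}\le\sqrt{na_n}$. $\square$

**Lemma 3.** *Assume* C4 *and $h\to0$. Let $(g,d)$ be $(K,d_{n0})$ or $(zK(z),d_{n1})$. With $W$ a two-sided Brownian motion, let $Z(s)=(\int g^2)^{-1/2}\int g(t-s)\,dW(t)$. For every real $x$,*

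$$P\Big\{B\Big(\max_{[0,\,T-2c_0]}|Z|-d\Big)\le x\Big\}\to\exp(-2e^{-x}).$$

**Proof.** The process $Z$ is stationary, and integration by parts shows that it has continuous paths. Its covariance $r$ is continuous and vanishes for $|t|\ge2c_0$. A nonzero function of bounded support cannot equal plus or minus a proper translate of itself. Hence $|r(t)|<1$ for $t\ne0$, and $\inf r>-1$. Moreover,

$$1-r(t)=\frac{\int\{g(z+t)-g(z)\}^2dz}{2\int g^2}.$$

Suppose $g(c_0)\ne0$, and let $t\downarrow0$. The two intervals of length $t$ on which only one of $z$ and $z+t$ lies in $[-c_0,c_0]$ contribute $2g^2(c_0)t+o(t)$ to the numerator. The rest contributes at most $t\int|g'|$ times the modulus of continuity of $g$ on $[-c_0,c_0]$, which is $o(t)$. So F6 applies with $\kappa=1$ and $\lambda=g^2(c_0)/\int g^2$.

If $g(c_0)=0$, the difference quotients of $g$ converge to $g'$ in $L^2(\mathbb R)$. Then F6 applies with $\kappa=2$ and $\lambda=\int(g')^2/(2\int g^2)$.

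In both cases, (2.2) says that $d=B+D/B$, where $e^D=H_\kappa\lambda^{1/\kappa}B^{2/\kappa-1}/\sqrt{2\pi}$. Put $y=d+x/B$. Then $y\sim B$ and $y^2/2=\log T+D+x+o(1)$, so

$$Tm(y)\to e^{-x}.$$

Fix $L>0$. If $Z$ rises above $y$ and also falls below $-y$ on $[0,L]$, then $Z(s)-Z(t)>2y$ somewhere on $[0,L]^2$. This field has variances at most $2-2\inf r<4$, so by F5 the probability is $o(m(y))$. Thus F6 gives

$$p_L:=P\Big(\max_{[0,L]}|Z|>y\Big)\sim2Lm(y).$$

Cut the half-line into blocks of length $L$ separated by gaps of length $2c_0$. The restrictions of $Z$ to different blocks are independent. With $k=\lfloor(T-2c_0)/(L+2c_0)\rfloor$,

$$(1-p_L)^{k+1}-(k+1)p_{2c_0}\le P\Big(\max_{[0,\,T-2c_0]}|Z|\le y\Big)\le(1-p_L)^k.$$

As $n\to\infty$, both powers tend to $\exp\{-2e^{-x}L/(L+2c_0)\}$, and $(k+1)p_{2c_0}\to4c_0e^{-x}/(L+2c_0)$. Now let $L\to\infty$. $\square$

### A.2. Proofs of the theorems

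Write $e_n$ for any term that is $O_P(n^{-\delta})$ for some $\delta>0$, uniformly over the values of $u$ being considered. Multiplying by a power of $\log n$ preserves this property. By C5, $n^{-1/3}\le h\le n^{-1/5}$ for large $n$, so $B^2\asymp\log n$ and $e_n=o_P(1/B)$. Since $q>2$,

$$h,\qquad a_n/h,\qquad h^{1/2-1/q}\qquad\text{are all of type }e_n.$$

Let $I_h=[b_1+c_0h,\,b_2-c_0h]$. For $g$ absolutely continuous on $[-c_0,c_0]$, and $H$ right-continuous with left limits, define

$$\langle g,H\rangle_u=g(c_0)H(u+c_0h)-g(-c_0)H((u-c_0h)-)-\int_{-c_0}^{c_0}g'(z)H(u+hz)\,dz.$$

By integration by parts, this is the Stieltjes or Wiener integral of $g((t-u)/h)$ against $dH(t)$ over the closed window $|t-u|\le c_0h$. It vanishes for constant $H$, and therefore

$$|\langle g,H\rangle_u|\le\Big(\sup|g|+\int|g'|\Big)\,\omega_u(H), \tag{A.2}$$

where $\omega_u(H)$ is the oscillation of $H$ on $[u-2c_0h,u+2c_0h]$. We apply this entrywise to vectors and matrices, and write $\mathbf z=(1,z)^\top$.

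Since $F$ is Lipschitz on $J$,

$$\sup_{u\in I}\omega_u(G)=O_P(\sqrt{h\log n}),\qquad\sup_{u\in I\setminus I_h}\omega_u(G)=O_P(\sqrt h). \tag{A.3}$$

The first bound is F4. The second is Brownian scaling, because it involves $V$ only on two nonrandom intervals of length $O(h)$.

**Proof of Theorems 1 and 2.**

*Step 1: the design matrix.* By Lemma 2 and (A.2), uniformly on $I$,

$$\boldsymbol S(u)=\frac1{nh}\langle K\mathbf z\mathbf z^\top,N\rangle_u=\int K(z)\mathbf z\mathbf z^\top f(u+hz)\,dz+O_P(a_n/h). \tag{A.4}$$

In the same way, the number $\langle1,N\rangle_u$ of points $\hat U_i$ in the window is uniformly $O_P(nh)$.

For large $n$, at least one half of each window lies in $I$, where $f$ is bounded below. The integral of $K\mathbf z\mathbf z^\top$ over either half of $[-c_0,c_0]$ is positive definite. Hence, with probability tending to one, all the $\boldsymbol S(u)$ are invertible, and $\boldsymbol S(u)^{-1}=O_P(1)$ uniformly on $I$. On $I_h$, (A.4) and C3 give

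$$\boldsymbol S(u)^{-1}=f(u)^{-1}\operatorname{diag}(1,\mu_2^{-1})+e_n. \tag{A.5}$$

*Step 2: a Gaussian representation.* Write $Y_i=\eta(u)+\eta'(u)(\hat U_i-u)+\rho_i+\varepsilon_i$, which defines $\rho_i$. By (A.1), $\max_i\Delta_i=o_P(1)$. So, with probability tending to one, $U_i$ and $\hat U_i$ both lie in $J$ whenever $|z_i|\le c_0$ for some $u\in I$. For such $i$, C2 gives $|\rho_i|\le C(h^2+\Delta_i)$. By Hölder's inequality, the count in Step 1, and (A.1),

$$\sum_{|z_i|\le c_0}\Delta_i=O_P\big((nh)^{1-1/q}n^{1/q-1/2}\big)=O_P\big(\sqrt{nh}\,h^{1/2-1/q}\big).$$

Consequently,

$$\frac1{\sqrt{nh}}\sum_iK(z_i)\mathbf z_i\rho_i=O_P(\sqrt{nh^5})+e_n.$$

For the errors, Lemma 2 and (A.2) give

$$\frac1{\sqrt{nh}}\sum_iK(z_i)\mathbf z_i\varepsilon_i=\frac{\langle K\mathbf z,R\rangle_u}{\sqrt{nh}}=\frac\sigma{\sqrt h}\langle K\mathbf z,G\rangle_u+O_P\big(\sqrt{a_n/h}\,\log n\big).$$

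The estimator (2.1) reproduces linear functions. Thus, uniformly on $I$,

$$\sqrt{nh}\begin{pmatrix}\hat\eta(u)-\eta(u)\\ h\{\hat\eta'(u)-\eta'(u)\}\end{pmatrix}=\frac\sigma{\sqrt h}\boldsymbol S(u)^{-1}\langle K\mathbf z,G\rangle_u+O_P(\sqrt{nh^5})+e_n. \tag{A.6}$$

By C5, the two remainders are $o_P(1/B)$. So is $\sqrt{nh}\sup_I|b|$, and we may drop $b(u)$ from Theorem 1.

*Step 3: the ends of the interval.* By (A.2) and the second bound in (A.3), the right side of (A.6) is uniformly $O_P(1)$ on $I\setminus I_h$. The thresholds $d_{n0}+x/B$ and $d_{n1}+x/B$ tend to infinity. It therefore suffices to prove both theorems with the supremum taken over $I_h$.

*Step 4: the interior.* Let $\psi=f^{-1/2}$, which is Lipschitz on $I$, and put $W(t)=\int_{b_1}^t\psi\,dG$ for $t\in I$. This is a standard Brownian motion, since its increments are independent centered Gaussian variables with variances $\int_s^t\psi^2dF=t-s$.

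Let $g$ be $K$ or $zK(z)$, and let $u\in I_h$. Then $\langle g,W\rangle_u=\langle g\,\psi(u+h\,\cdot),G\rangle_u$. Apply (A.2) to the function $g(z)\{\psi(u+hz)-\psi(u)\}$, whose supremum and variation are $O(h)$. With (A.3), this gives

$$h^{-1/2}\psi(u)\langle g,G\rangle_u=h^{-1/2}\langle g,W\rangle_u+e_n.$$

Also, $h^{-1/2}\langle g,G\rangle_u=O_P(\sqrt{\log n})$ by (A.2) and (A.3). Inserting (A.5) in (A.6), we get, uniformly on $I_h$,

$$\begin{aligned}\sigma^{-1}\sqrt{nhf(u)}\,\{\hat\eta(u)-\eta(u)\}&=h^{-1/2}\langle K,W\rangle_u+o_P(1/B),\\ \sigma^{-1}\mu_2\sqrt{nh^3f(u)}\,\{\hat\eta'(u)-\eta'(u)\}&=h^{-1/2}\langle zK,W\rangle_u+o_P(1/B).\end{aligned}$$

Put $u=b_1+c_0h+hs$, with $0\le s\le T-2c_0$. By Brownian scaling, the process $h^{-1/2}\langle g,W\rangle_u$ has the law of $(\int g^2)^{1/2}Z(s)$. Both theorems now follow from Lemma 3 and Slutsky's theorem, the limit law being continuous. $\square$

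**Proof of Theorem 3.** The derivation of (A.6) used the bandwidth only through the fact that it lies between $n^{-1/3}$ and a negative power of $n$. It applies unchanged with bandwidth $h_*$ and $\mathbf z=(1,z,z^2,z^3)^\top$. The third entry on the left side is then $\sqrt{nh_*^5}\,\hat\eta''(u)/2$, and the right side is $O_P(\sqrt{\log n}+\sqrt{nh_*^5})$. Hence $\sup_I|\hat\eta''|=O_P(1)$ and $\sqrt{nh}\sup_I|\hat b|=o_P(1/B)$, so $\hat b$ is negligible, just as $b$ was.

Studentizing multiplies the normalized error by $\{\sigma^2\hat f(u)/(\hat\sigma^2f(u))\}^{1/2}$. Here $\hat f(u)$ is the top left entry of $\boldsymbol S(u)$. By (A.4), the factor is $O_P(1)$ on $I$, so Step 3 still applies. On $I_h$ the factor is $1+o_P(B^{-2})$, while the normalized error is $O_P(B)$. The supremum over $I_h$ thus changes by $o_P(1/B)$, and the limit is the same. $\square$
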